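# Limits of the Adjustable Farkas Lemma and of Exact SDP Duality for Two-Stage Robust Convex Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage robust linear programs over spectrahedra have exact semidefinite programming (SDP) duals. We determine how far this extends to convex constraints, for programs with fixed recourse and affinely uncertain first-stage coefficients. A dual is called exact if the cost vector enters its constraints affinely and it returns the optimal value for every cost vector. Let the uncertainty set $U$ be compact, convex and semialgebraic. We prove that all fully adjustable programs over $U$ with convex quadratic constraints have exact SDP duals if and only if $U$ is a polytope. We also prove that all affinely adjustable programs over $U$ with SOS-convex constraints have exact SDP duals if and only if the extreme points of $U$ form a set of dimension at most one. Finally, a closed convex constraint set yields exact SDP duals for all data and all bounded spectrahedra if and only if it is a polyhedron. The negative statements exclude SDPs of every finite size and use no complexity assumption. We illustrate them with a lot-sizing model having one adjustable variable and a quadratic cost.

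## 1 Introduction

Farkas' lemma [1] describes all linear consequences of a linear inequality system by a certificate that a solver can check. In adjustable robust optimization [2,3], the system must hold for every value of an uncertain parameter, and some variables may depend on that parameter. Chuong and Jeyakumar [4] showed that a checkable certificate survives in this setting. For linear constraints, affine decision rules and a bounded spectrahedral uncertainty set, they obtained a semidefinite Farkas lemma and an exact SDP dual under a closed cone condition. They ended by proposing an extension to affinely adjustable SOS-convex polynomial programs.

Several positive results make such an extension plausible. Exact SDPs are known for classes of static robust SOS-convex programs [5], for convex quadratic and conic quadratic constraints over an ellipsoid [3], and for linear programs with quadratic decision rules over an ellipsoid [6]. Particular two-stage models with SOS-convex data are treated in [7,8]. These works give sufficient conditions. They leave open which uncertainty sets allow an exact SDP once the adjustable variables enter the nonlinear functions, and whether a decision rule is needed at all.

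We answer these questions for fixed recourse and affinely uncertain first-stage coefficients. Exactness always refers to all cost vectors at once (Proposition 2.1). For a compact convex semialgebraic uncertainty set $U$, the contributions are as follows.

(i) All *fully adjustable* programs over $U$ with convex quadratic constraints have exact SDP duals if and only if $U$ is a polytope (Theorem 3.1). So already over a disc there is a program that no SDP solves exactly, whatever decision rules or liftings are used to build it.

(ii) All *affinely adjustable* programs over $U$ with SOS-convex constraints have exact SDP duals if and only if $\dim\operatorname{ext}U\le1$ (Theorem 3.2). The extension proposed in [4], with adjustable variables inside the polynomials, thus holds over every planar $U$. It fails over balls of dimension at least three and over the elliptope of [4, Example 3.1].

(iii) A closed convex constraint set gives exact SDP duals for all data and all bounded spectrahedra if and only if it is a polyhedron (Theorem 3.3). Hence, at its level of generality in $U$, the duality theorem of [4] extends to no nonlinear convex constraint, not even to $y_1(u)^2\le y_2(u)$.

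The closest earlier results come from convex algebraic geometry. Scheiderer proved that closed convex hulls of semialgebraic curves are semidefinite representable [9], and found the first convex semialgebraic sets that are not [10]. Further examples are separable quantum states [11] and copositive cones [12,13]. Our obstruction builds on this work. It uses the factorization of slack functions [14], Scheiderer's idea of magnifying a generic point [10] in the analytic form of Fawzi [11], and power substitutions as in Bodirsky, Kummer and Thom [12].

Two further ingredients make it apply to *every* curved uncertainty set. The first is a construction that simulates arbitrary Taylor polynomials along the extreme points by convex constraints. The second is a family of curves degenerating to a curve with an isolated real point. Such degenerations are known to spoil degree bounds for sums of squares [15]. Here they show that one sign-constrained multiplier can destroy exactness even when the extreme points form a curve.

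Section 2 derives a necessary condition for a semidefinite Farkas lemma. Section 3 proves the three characterizations. Section 4 gives two lot-sizing examples, and Section 5 lists what remains open.

## 2 Semidefinite Farkas Lemmas with Adjustable Variables

We write $a_+:=\max\{a,0\}$, and $\operatorname{ext}U$ for the set of extreme points of $U$. A function is *Nash* if it is analytic and semialgebraic. We use standard facts on semialgebraic sets from [16].

A polynomial is *SOS* if it is a sum of squares of polynomials. It is *SOS-convex* if its Hessian equals $Q^\top Q$ for a polynomial matrix $Q$. Convex quadratics and separable convex polynomials are SOS-convex. The SOS polynomials of bounded degree form a closed cone, and the Motzkin polynomial

$$M(\tau_1,\tau_2):=\tau_1^4\tau_2^2+\tau_1^2\tau_2^4-3\tau_1^2\tau_2^2+1$$

is non-negative but not SOS [17].

A *(spectrahedral) shadow* is an affine image of the solution set of a linear matrix inequality. Shadows are preserved by finite intersections, affine images and affine preimages. Moreover, if $X\subset\mathbb R^n$ is a shadow, then so is its set of valid inequalities (see [18]),

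$$X^\sharp:=\{(c,\nu)\in\mathbb R^n\times\mathbb R: c^\top x\ge \nu\ \ \forall x\in X\}.$$

Throughout, $U\subset\mathbb R^s$ is non-empty, compact, convex and semialgebraic. We put $E:=\operatorname{cl}\operatorname{ext}U$, so that $U=\operatorname{conv}E$ and $\dim E=\dim\operatorname{ext}U$. We study the two-stage robust program

$$\inf_{x\in\mathbb R^n,\ y(\cdot)}\{c^\top x:\ z(x,u)+\Theta y(u)\in G\ \ \forall u\in U\}.\tag{RP}$$

Here $G\subset\mathbb R^q$ is closed and convex, $z$ is affine in $x$ and in $u$ separately, and $\Theta\in\mathbb R^{q\times m}$ is fixed. The linear model of [4] has $G=-\mathbb R^q_+$. Let $X_{\rm adj}$ and $X_{\rm aff}$ be the sets of feasible $x$ when $y:U\to\mathbb R^m$ is arbitrary and affine, respectively.

We also use the closed convex set

$$\mathcal F(U,G):=\{v:\mathbb R^s\to\mathbb R^q\ \text{affine}:\ v(U)\subset G\}.$$

This is the set of affine rules satisfying the constraint $v(u)\in G$. The set $X_{\rm aff}$ is a projection of an affine preimage of $\mathcal F(U,G)$. Conversely,

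$$X_{\rm aff}=X_{\rm adj}=\mathcal F(U,G)\quad\text{if }\ z(x,u)=x^0+\textstyle\sum_{i=1}^s u_ix^i\ \text{ and }\ \Theta=0. \tag{1}$$

**Proposition 2.1 (Exact SDP duals)** *For a convex set $X\subset\mathbb R^n$, the following are equivalent:*

(a) *$X$ has a semidefinite Farkas lemma, that is, $X^\sharp$ is a shadow.*

(b) *$X$ has an exact SDP dual, that is, there is a shadow $D$ such that*
$$\inf_{x\in X}c^\top x=\sup\{\nu:(c,\nu)\in D\}\quad\text{for all }c\in\mathbb R^n.$$

(c) *$\operatorname{cl}X$ is a shadow.*

**Proof** If (a) holds, take $D=X^\sharp$ in (b). If (b) holds, separation gives $\operatorname{cl}X=\{x:c^\top x\ge\nu\ \forall(c,\nu)\in D\}$, which is an affine preimage of $D^\sharp$. Finally, (c) implies (a) because $X^\sharp=(\operatorname{cl}X)^\sharp$. □

The dual in [4] has the form (b). With $D=X^\sharp$, the supremum is attained whenever it is finite.

The next theorem says that a semidefinite Farkas lemma forces magnified slack functions to be SOS. It is essential that the exponent $d$ does not depend on the magnification.

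**Theorem 2.1 (Necessary condition for a semidefinite Farkas lemma)** *Let $F\subset\mathbb R^n$ be a non-empty shadow and let $\Omega$ be an open semialgebraic set. Let $\sigma(x;\mu,\omega)$ be affine in $x$, with coefficients that are Nash on $\mathbb R\times\Omega$, and suppose that*

$$\sigma(x;\mu,\omega)\ge0\quad\text{for all }x\in F,\ \mu\ge0,\ \omega\in\Omega .$$

*Then there are an integer $d\ge1$ and a dense set $\Omega'\subset\Omega$ with the following property. Let $\gamma$ be an analytic map from a neighbourhood of $(0,0)\in\mathbb R\times\mathbb R^k$ to $\Omega$ with $\gamma(0,0)\in\Omega'$. Let $l\ge1$ be an integer, $x_\varepsilon\in F$ and $c_\varepsilon>0$. If*

$$c_\varepsilon\,\sigma\big(x_\varepsilon;\varepsilon^l\mu,\gamma(\varepsilon,\varepsilon\tau)\big)\to p(\mu,\tau)\in\mathbb R\quad\text{as }\varepsilon\downarrow0\tag{2}$$

*for all $(\mu,\tau)\in\mathbb R\times\mathbb R^k$, then $p(\xi^d,\tau)$ is an SOS polynomial in $(\xi,\tau)$. In particular, if $\sigma$ does not depend on $\mu$, then $p$ is SOS.*

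The proof uses a compactness lemma.

**Lemma 2.1** *Let $w_i\to w$ pointwise, where these maps take values in $\mathbb R^r$ and the components of $w$ are linearly independent functions. Let $\Gamma_i\succeq0$, and suppose that $w_i^\top\Gamma_iw_i$ converges pointwise to a finite function $p$. Then $(\Gamma_i)$ is bounded, and $p=w^\top\Gamma w$ for each cluster point $\Gamma$. It suffices that $w_i$ be defined at each given point for all large $i$.*

**Proof** Choose $r$ points at which the values of $w$ are the columns of an invertible matrix $V$. Let $V_i\to V$ be the corresponding matrices for $w_i$. The matrices $V_i^\top\Gamma_iV_i$ are positive semidefinite with bounded diagonals, so they are bounded. Both claims follow. □

*Proof of Theorem* 2.1 **(Factoring the slack)** Write $F=\pi(\{e:A(e)\succeq0\})$ with $A$ and $\pi$ affine. After passing to the affine hull and removing a common kernel, we may assume that this matrix inequality is strictly feasible [19]. By SDP duality, for each $\mu>0$ and $\omega\in\Omega$ there are $Z\succeq0$ and $\beta\ge0$ with

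$$\sigma(\pi(e);\mu,\omega)=\operatorname{tr}(ZA(e))+\beta\quad\text{for all }e .$$

Choose $Z$ and $\beta$ semialgebraically in $(\mu,\omega)$. If $A(e)\succeq0$, the right side equals $\|A(e)^{1/2}Z^{1/2}\|_F^2+(\sqrt\beta)^2$. So there are finitely many semialgebraic functions $h_j(\mu,\omega)$ such that each $\sigma(x;\cdot)$, $x\in F$, is a sum of squares of linear combinations of the $h_j$.

**(Making the factors analytic)** This step is Puiseux's theorem with parameters. There is a non-zero polynomial $\Delta(\mu,\omega)$ such that, off its zero set, each $h_j$ is continuous and is a root of a polynomial $P_j(\mu,\omega,\cdot)$ whose leading coefficient and discriminant divide $\Delta$. Write $\Delta=\mu^a\Delta_1$ with $\Delta_1(0,\cdot)\not\equiv0$. Put

$$\Omega':=\{\omega\in\Omega:\Delta_1(0,\omega)\ne0\},\qquad d:=(\max_j\deg P_j)!\,.$$

Fix $\omega_0\in\Omega'$. Over the product of a small punctured complex disc and a polydisc about $\omega_0$, the roots of $P_j$ form an unramified covering and are $O(|\mu|^{-a})$. After the substitution $\mu=\xi^d$ they become single-valued, with at most a pole along $\xi=0$. By continuity, $h_j(\xi^d,\omega)$ coincides with one of them for small $\xi>0$ and real $\omega$ near $\omega_0$.

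Each slack is bounded near $(0,\omega_0)$, so the functions squared in its representation have no pole. Thus there is a finite-dimensional space $H$ of functions, analytic on a fixed ball about $(0,\omega_0)$, such that every $\sigma(x;\xi^d,\omega)$, $x\in F$, is a sum of squares of elements of $H$. By analyticity these identities hold on the whole ball.

**(Choosing a basis with a limit)** Let $\gamma(0,0)=\omega_0$ and $\zeta:=(\xi,\tau)$. For $h$ in a basis of $H$, consider the function

$$(\varepsilon,\zeta)\mapsto h\big(\varepsilon^l\xi,\gamma(\varepsilon^d,\varepsilon^d\tau)\big).$$

It is analytic on a region $\{|\varepsilon|<\delta,\ \|\varepsilon\zeta\|<\delta\}$, and its Taylor coefficients in $\varepsilon$ are polynomials in $\zeta$. Among these functions choose a maximal family $w_1,\dots,w_r$ that is linearly independent over the ring $\mathcal O$ of convergent power series in $\varepsilon$. For each small $\varepsilon>0$, the others are real linear combinations of the $w_i(\varepsilon,\cdot)$.

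By independence, the matrix of Taylor coefficients of $w_1,\dots,w_r$ with respect to $\zeta$ has a non-zero $r\times r$ minor in $\mathcal O$. Suppose that $\sum_i\kappa_iw_i(0,\cdot)=0$ for real $\kappa_i$ with, say, $\kappa_1=1$. Replace $w_1$ by $\varepsilon^{-1}\sum_i\kappa_iw_i$. This preserves all the properties above and divides the minor by $\varepsilon$. The minor stays in $\mathcal O$, so the process stops. The polynomials $w_i(0,\cdot)$ are then linearly independent.

**(Passing to the limit)** Replace $(\varepsilon,\mu)$ by $(\varepsilon^d,\xi^d)$ in (2). The left side becomes $w(\varepsilon,\zeta)^\top\Gamma_\varepsilon w(\varepsilon,\zeta)$ with $\Gamma_\varepsilon\succeq0$. Lemma 2.1 gives $p(\xi^d,\tau)=w(0,\zeta)^\top\Gamma w(0,\zeta)$ with $\Gamma\succeq0$. □

## 3 Exact SDPs for Two-Stage Robust Convex Programs

We begin with unrestricted adjustable variables. In the theorems below, "for all data" means for all $n$, $z$ and $\Theta$.

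**Theorem 3.1 (Fully adjustable programs)** *For a non-empty compact convex semialgebraic set $U$, the following are equivalent:*

(a) *$U$ is a polytope.*

(b) *$X_{\rm adj}$ has an exact SDP dual for all data whenever $G$ is a shadow.*

(c) *$X_{\rm adj}$ has an exact SDP dual for all data whenever $G$ is defined by finitely many convex quadratic inequalities.*

(d) *$X_{\rm adj}$ has an exact SDP dual for all data whenever $m=1$ and $G$ is defined by two separable convex polynomial inequalities.*

We prepare the proof with three lemmas. The first supplies limits that violate Theorem 2.1, whatever the value of $d$.

**Lemma 3.1** *For every integer $d\ge1$ there are univariate polynomials $r$ and $B$, of degrees $3$ and $6$, such that $r_+^2\le B$ on $\mathbb R$ and $\xi^{2d}-2r(T)\xi^d+B(T)$ is not SOS.*

**Proof** For $\eta\ge0$ put

$$r_\eta(T):=(T-1)(T^2+\eta),\qquad B_\eta(T):=r_\eta(T)^2+\eta^2(2T-1).$$

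If $T\ge\frac12$, then $B_\eta\ge r_\eta^2$. If $T<\frac12$, then $r_\eta\le0$, and $B_\eta\ge0$ because $(T-1)^2\ge1-2T$. Hence $(r_\eta)_+^2\le B_\eta$.

Suppose that $(\xi^d-r_\eta)^2+\eta^2(2T-1)$ is SOS for every $\eta>0$. The polynomials being squared have degree at most $\max\{d,3\}$. Divide them by $\eta$ and reduce them modulo $\xi^d-r_\eta$. This gives $\Gamma_\eta\succeq0$ with

$$2T-1=w(\xi,T)^\top\Gamma_\eta\,w(\xi,T)\quad\text{for all }(\xi,T)\in\mathbb C^2\text{ with }\xi^d=r_\eta(T).\tag{3}$$

Here $w$ lists the monomials $\xi^iT^j$ with $i<d$ and $j\le3\max\{d,3\}$.

On the interval $T>1$, the maps $w(r_\eta(T)^{1/d},T)$ converge to $w(r_0(T)^{1/d},T)$ as $\eta\downarrow0$. The components of the limit are linearly independent, since $\xi^d-T^2(T-1)$ is irreducible over $\mathbb R(T)$ by Eisenstein's criterion at $T-1$. By Lemma 2.1, $\Gamma_\eta\to\Gamma\succeq0$ along some sequence $\eta\downarrow0$.

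Now evaluate (3) at the complex point $(0,\mathrm i\sqrt\eta)$ and pass to the limit. We obtain $-1=w(0,0)^\top\Gamma w(0,0)\ge0$, a contradiction. □

Let $\mathcal P$ be the class of convex univariate polynomials. Let $\mathcal Q$ be the class of functions $\mathbb R\to\mathbb R$ whose epigraph is a projection of a set defined by finitely many convex quadratic (possibly linear) inequalities. Both classes contain $\tau^8$. Both are closed under non-negative combinations, affine substitutions and the addition of affine functions.

**Lemma 3.2** *Let $\mathcal K\in\{\mathcal P,\mathcal Q\}$ and $R>0$. Let $q$ be a polynomial of degree at most $8$ with $q(0)=q'(0)=0<q''(0)$. Then there are $\hat q,\varphi_1,\varphi_2,\ldots\in\mathcal K$, each analytic near $0$ and equal to $q+O(\tau^9)$ there, such that $0\le\varphi_i\le\hat q$ on $[-R,R]$ and $\varphi_i\to0$ uniformly on $[-R,R]$.*

**Proof** *Case 1* ($\mathcal K=\mathcal P$): For large $C$, the polynomial $\hat q:=q+C\tau^{10}$ is convex. Define $\varphi_i$ by

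$$\varphi_i(0)=\varphi_i'(0)=0,\qquad \varphi_i''(\tau)=\hat q''(\tau)\big(1-(\tau/R)^8\big)^{2i}.$$

The claims follow by integrating twice.

*Case 2* ($\mathcal K=\mathcal Q$): The function $\chi(\tau):=\min_e\{e^4+(\tau-e)^2\}$ belongs to $\mathcal Q$. It is analytic, because the minimizer solves $2e^3+e=\tau$. It is even and satisfies $0<\chi(\tau)\le\min\{\tau^2,\tau^4\}$ for $\tau\ne0$, so it is not a polynomial.

For every $j\ge3$, the derivative $\chi^{(j)}$ takes both signs. For $j=3$ this holds because $\chi'''$ is odd and non-zero. If it failed for some $j\ge4$, then $\chi^{(j-2)}$ would be non-constant and convex or concave. It would grow at least linearly in absolute value in one direction, contradicting $0\le\chi\le\tau^2$.

Let $J$ be the convex cone of vectors $(c_2,\dots,c_8)=(\varphi''(0),\dots,\varphi^{(8)}(0))$ with $\varphi\in\mathcal Q$ analytic. Let $\sum_jb_jc_j$ be a non-zero linear form that is non-negative on $J$, and let $j$ be the largest index with $b_j\neq0$. Testing with $\chi(\tau_0+\lambda\tau)$ and letting $\lambda\to\infty$ gives $b_j\chi^{(j)}(\tau_0)\ge0$ for all $\tau_0$. Thus $j=2$ and $b_2>0$. By separation, $J$ contains the open half-space $c_2>0$.

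Hence there is an analytic $\hat q\in\mathcal Q$ with $\hat q=q+O(\tau^9)$, and $\hat q\ge0$ by convexity. Put

$$\varphi_i(\tau):=\min_e\{\hat q(e)+|\tau-e|/i\}.$$

Then $\varphi_i\in\mathcal Q$ and $0\le\varphi_i(\tau)\le\min\{\hat q(\tau),|\tau|/i\}$. Moreover, $\varphi_i=\hat q$ wherever $|\hat q'|\le1/i$. □

The third lemma shows that one convex constraint can produce every small Taylor polynomial along the extreme points, while remaining strictly satisfied elsewhere.

**Lemma 3.3** *Let $k:=\dim\operatorname{ext}U\ge1$ and $\mathcal K\in\{\mathcal P,\mathcal Q\}$. In suitable affine coordinates $u=(t,u')$ with $t\in\mathbb R^k$, there exist*

- *a Nash map $t\mapsto u(t)=(t,\psi(t))\in E$, defined on a ball about $0$;*
- *a function $g(Y)=\sum_{i=1}^N g_i(Y_i)$ with $g_i\in\mathcal K$, which is Nash on an open ball $\Omega_2\subset\mathbb R^N$;*
- *an open ball $\Omega_1\subset\mathbb R^k$ about $0$, a number $\rho>0$, and a neighbourhood $\mathcal N$ of $0$ in the space of polynomials of degree at most $8$ on $\mathbb R^k$,*

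*with the following property. For $t_0\in\Omega_1$, $Y_0\in\Omega_2$ and $P\in\mathcal N$, there are an affine map $v(u)=Y_0+W(t-t_0)$, with $W$ analytic in $P$, and an affine function $a(u)$ such that $f:=a-g\circ v$ satisfies*

$$0\le f(u(t_0+\theta))-P(\theta)\le2\|\theta\|^8\quad\text{for }\|\theta\|\le\rho,\tag{4}$$

*and $f>0$ at all other points of $E$.*

**Proof** **(Finding a curved point)** The points near which $E$ is a $k$-dimensional Nash manifold form a non-empty relatively open subset $E_0$ of $E$. By Straszewicz's theorem [20, Theorem 18.6], $E_0$ contains an exposed point of $U$. So there is a non-empty open set of linear functions whose minimizers over $E$ all lie in $E_0$.

Almost every linear function has a unique minimizer over $U$. By Sard's theorem, almost every linear function also has only non-degenerate critical points on $E_0$. Choose a function $\ell$ with all three properties and move its minimizer to the origin. In suitable linear coordinates, $E$ is a Nash graph $u(t)=(t,\psi(t))$ near $0$, and

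$$\ell(u(t))=\|t\|^2+O(\|t\|^3),\qquad \ell>0\ \text{ on }E\setminus\{0\}.$$

By compactness, $\ell$ dominates a positive multiple of $\|t\|^2$ on $E$.

**(Constructing a contact of order eight)** Choose finitely many $b_i\in\mathbb R^k$ such that $\sum_i(b_i^\top t)^2=\|t\|^2$ and, for each $j=2,\dots,8$, the powers $(b_i^\top t)^j$ span the forms of degree $j$. Choose finitely many $e_j\in\mathbb R^k$ such that the $(1+e_j^\top t)^7$ span the polynomials of degree at most $7$. Put

$$S(t):=\sum_j\big[(1+e_j^\top t)^8-1-8e_j^\top t\big].$$

For small $\beta>0$ we have $\beta S\le\ell/2$ on $E$, and

$$\ell(u(t))-\beta S(t)-\|t\|^8=\sum_iq_i(b_i^\top t)+O(\|t\|^9)$$

for univariate $q_i$ of degree at most $8$ with $q_i(0)=q_i'(0)=0<q_i''(0)$. The last inequality can be arranged because the quadratic part on the left is close to $\sum_i(b_i^\top t)^2$.

Apply Lemma 3.2 to each $q_i$, with $R>\max_i\max_U|b_i^\top t|$. The function $\ell-\beta S-\sum_i\hat q_i(b_i^\top t)$ is positive on a punctured neighbourhood of $0$ in $E$. Outside that neighbourhood, $\ell-\beta S$ has a positive lower bound on $E$. Take $g_i$ far enough along the sequence supplied by the lemma. Then

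$$f^\circ:=\ell-\beta S(t)-\sum_ig_i(b_i^\top t)$$

is positive on $E\setminus\{0\}$, and $f^\circ(u(t))=\|t\|^8+O(\|t\|^9)$.

Let $g$ be the separable sum of these $g_i$ and one further term $\beta Y_j^8$ for each $e_j$. Then $f^\circ=a^\circ-g(Y^\circ+W^\circ t)$, where $a^\circ$ is affine, $Y^\circ=(0,\dots,0,1,\dots,1)$, and $W^\circ$ has rows $b_i^\top$ and $e_j^\top$.

**(Prescribing the Taylor polynomial)** For $(t_0,Y_0,\alpha,W)$ near $(0,Y^\circ,0,W^\circ)$, put

$$f:=a^\circ+\alpha-g\big(Y_0+W(t-t_0)\big).$$

Let $\mathcal T$ be the Taylor polynomial of degree $8$ of $\theta\mapsto f(u(t_0+\theta))$. It depends analytically on the parameters and equals $\|\theta\|^8$ at the base point.

At that point, the derivative of $\mathcal T$ with respect to $(\alpha,W)$ is onto. Indeed, $\alpha$ gives the constants. Varying the row $e_j^\top$ in a direction $e$ gives $-8\beta(1+e_j^\top\theta)^7e^\top\theta$, and these polynomials span all those of degree at most $8$ that vanish at $0$. By the implicit function theorem, we can choose $(\alpha,W)$ analytically in $(t_0,Y_0,P)$ near $(0,Y^\circ,0)$, with value $(0,W^\circ)$ there, so that $\mathcal T=\|\theta\|^8+P$.

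The Taylor remainder is $O(\|\theta\|^9)$ uniformly in the parameters. So (4) holds for some fixed small $\rho$. If $\|t_0\|<\rho/2$, then (4) covers the relative neighbourhood $\{u(t):\|t\|<\rho/2\}$ of $0$ in $E$. On its compact complement $f^\circ>0$. After shrinking $\Omega_1$, $\Omega_2$ and $\mathcal N$, we have $f>0$ there too. □

For affine $v$ and $a$, and for $(t,Y)\in\Omega_1\times\Omega_2$, define

$$L(v,a;t,Y):=a(u(t))-g(Y)-\nabla g(Y)^\top\big(v(u(t))-Y\big).$$

This function is affine in $(v,a)$. By convexity of $g$,

$$L(v,a;t,Y)\ge(a-g\circ v)(u(t)),\quad\text{with equality if }Y=v(u(t)).\tag{5}$$

*Proof of Theorem* 3.1 [(a) $\Rightarrow$ (b)] By convexity, $x\in X_{\rm adj}$ if and only if a feasible second-stage decision exists at each vertex of $U$. So $X_{\rm adj}$ is a finite intersection of shadows.

[(b) $\Rightarrow$ (c), (d)] Sets defined by finitely many SOS-convex inequalities are shadows; see [21], or the first part of the proof of Theorem 3.2 with $U$ a point.

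[(c) $\Rightarrow$ (a) and (d) $\Rightarrow$ (a)] Suppose that $U$ is not a polytope, so that $\dim\operatorname{ext}U\ge1$. Apply Lemma 3.3, with $\mathcal K=\mathcal Q$ for (c) and $\mathcal K=\mathcal P$ for (d).

**(Defining the program)** Let the first-stage variable $x$ consist of the coefficients of affine maps $v_1,a_1,v_2,a_2$. Impose, with a scalar adjustable variable $y(u)$,

$$g(v_1(u))-a_1(u)\le y(u),\qquad y(u)^2+g(v_2(u))\le a_2(u),\qquad\forall u\in U.\tag{6}$$

If $\mathcal K=\mathcal P$, this has the form in (d). If $\mathcal K=\mathcal Q$, it takes the form in (c) once the auxiliary variables describing the epigraph of $g$ are added as adjustable variables. In both cases, with $f_i:=a_i-g\circ v_i$,

$$X_{\rm adj}=\{x:\ (-f_1)_+^2\le f_2\ \text{ on }U\}.$$

This set is closed. Since $(-f_1)_+^2-f_2$ is convex in $u$, it suffices to check the inequality on $E$.

Assume that $X_{\rm adj}$ has an exact SDP dual, and hence is a shadow. Put

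$$\sigma(x;\mu,t,Y_1,Y_2):=\mu^2+2\mu L(v_1,a_1;t,Y_1)+L(v_2,a_2;t,Y_2).$$

For $x\in X_{\rm adj}$ and $\mu\ge0$, (5) and (6) give $\sigma\ge(\mu-y(u(t)))^2\ge0$. Theorem 2.1, with $\Omega=\Omega_1\times\Omega_2\times\Omega_2$, provides an exponent $d$ and a point $(t_0,Y_1,Y_2)\in\Omega'$.

**(Magnifying)** Take $r$ and $B$ from Lemma 3.1 for this $d$, and set

$$P_{1,\varepsilon}(\theta):=-\kappa\varepsilon^3r(\theta_1/\varepsilon),\qquad P_{2,\varepsilon}(\theta):=\kappa^2\varepsilon^6B(\theta_1/\varepsilon).$$

These are polynomials in $(\varepsilon,\theta)$. For a small fixed $\kappa>0$, they lie in $\mathcal N$ whenever $|\varepsilon|\le1$. Lemma 3.3, applied to $(t_0,Y_i,P_{i,\varepsilon})$ for $i=1,2$, yields a point $x_\varepsilon$ and matrices $W_i(\varepsilon)$ that are analytic in $\varepsilon$.

At the points $u(t_0+\theta)$ with $\|\theta\|\le\rho$, inequality (4) gives, for $\varepsilon>0$,

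$$(-f_1)_+^2\le(-P_{1,\varepsilon})_+^2\le P_{2,\varepsilon}\le f_2 .$$

At the other points of $E$, both $f_1$ and $f_2$ are positive. Hence $x_\varepsilon\in X_{\rm adj}$.

Let $\gamma(\varepsilon,\theta):=(t_0+\theta,\ Y_1+W_1(\varepsilon)\theta,\ Y_2+W_2(\varepsilon)\theta)$. Equality holds in (5) along $\gamma$, so (4) gives

$$\varepsilon^{-6}\sigma\big(x_\varepsilon;\varepsilon^3\mu,\gamma(\varepsilon,\varepsilon\tau)\big)\to\mu^2-2\kappa r(\tau_1)\mu+\kappa^2B(\tau_1).$$

By Theorem 2.1, this limit is SOS after the substitution $\mu=\xi^d$. Replacing $\xi$ by $\kappa^{1/d}\xi$ contradicts Lemma 3.1. □

Restricting to affine rules enlarges the class of admissible uncertainty sets by exactly one dimension of extreme points.

**Theorem 3.2 (Affinely adjustable SOS-convex programs)** *For a non-empty compact convex semialgebraic set $U$, the following are equivalent:*

(a) *$\dim\operatorname{ext}U\le1$.*

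(b) *$X_{\rm aff}$ has an exact SDP dual for all data whenever $G$ is defined by finitely many SOS-convex inequalities.*

(c) *$X_{\rm aff}$ has an exact SDP dual for all data whenever $G$ is defined by one separable convex polynomial inequality.*

**Proof** [(a) $\Rightarrow$ (b)] Let $G=\{p_j\le0,\ j=1,\dots,J\}$ with $p_j$ SOS-convex of degree at most $2D$, where $D\ge1$. It suffices to show that $\mathcal F(U,G)$ is a shadow.

Scheiderer [9, Theorem 5.1] proved that the convex hull of a compact semialgebraic set of dimension at most one is a shadow. Apply this to the image of $E$ under the monomials of degree at most $2D$, and pass to valid inequalities. It follows that the cone $\mathcal C$ of polynomials of degree at most $2D$ that are non-negative on $E$ is a shadow.

We combine this with the moment lifting of [21,22]. Let $\mathbf v$ be an affine map whose coefficients are indeterminates. We claim that $v\in\mathcal F(U,G)$ if and only if there is a linear functional $\Lambda$ on the polynomials of degree at most $2D$ in these indeterminates such that

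$$\Lambda(1)=1,\qquad\Lambda(\mathbf v)=v,\qquad\Lambda(h^2)\ge0\ \ (\deg h\le D),$$

$$\big[u\mapsto-\Lambda\big(p_j(\mathbf v(u))\big)\big]\in\mathcal C,\qquad j=1,\dots,J.$$

These conditions define a shadow. If $v\in\mathcal F(U,G)$, evaluation at $v$ satisfies them.

Conversely, for fixed $Y$, the polynomial $p_j(\cdot)-p_j(Y)-\nabla p_j(Y)^\top(\cdot-Y)$ is SOS [21]. Take $Y=v(u)$, substitute $\mathbf v(u)$ and apply $\Lambda$. This gives $p_j(v(u))\le\Lambda(p_j(\mathbf v(u)))\le0$ on $E$. By convexity, $v(U)\subset G$.

[(b) $\Rightarrow$ (c)] This is immediate.

[(c) $\Rightarrow$ (a)] Suppose that $k\ge2$. Apply Lemma 3.3 with $\mathcal K=\mathcal P$, and let $G:=\{(Y,a):g(Y)-a\le0\}$. By (c) and (1), $F:=\mathcal F(U,G)$ is a shadow. By (5), the slack $\sigma:=L$ is non-negative on $F$. Choose $(t_0,Y_0)\in\Omega'$ by Theorem 2.1.

For a small fixed $\kappa>0$, apply Lemma 3.3 to

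$$P_\varepsilon(\theta):=\kappa\varepsilon^6M(\theta_1/\varepsilon,\theta_2/\varepsilon)\ge0,$$

which is polynomial in $(\varepsilon,\theta)$. The resulting concave function $a_\varepsilon-g\circ v_\varepsilon$ is non-negative on $E$, so $(v_\varepsilon,a_\varepsilon)\in F$. With $\gamma(\varepsilon,\theta):=(t_0+\theta,Y_0+W(\varepsilon)\theta)$, (4) and (5) give

$$\varepsilon^{-6}L\big(v_\varepsilon,a_\varepsilon;\gamma(\varepsilon,\varepsilon\tau)\big)\to\kappa M(\tau_1,\tau_2).$$

Theorem 2.1 then makes $M$ SOS, which is false. □

**Remark 3.1** Over a disc, every program (RP) with convex quadratic constraints has an exact SDP dual under affine rules, but some have none under full adjustability. For such a program, any class of decision rules that admits an exact SDP is strictly suboptimal for some cost vector.

We now fix the constraint and let the uncertainty set vary. Let $U_*$ be the set of linear functionals $u$ on the polynomials of degree at most $6$ in $\omega=(\omega_1,\omega_2)$ such that

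$$u(1)=1,\qquad\big(u(\omega^{\alpha+\beta})\big)_{|\alpha|,|\beta|\le3}\succeq0,\qquad\sum_{|\alpha|\le3}u(\omega^{2\alpha})\le10 .$$

This is a bounded spectrahedron in $\mathbb R^{27}$. It contains the evaluations at all points of $]-1,1[^2$. Its affine functions are the maps $u\mapsto u(h)$ with $\deg h\le6$.

**Theorem 3.3 (Constraints that are exact over all spectrahedra)** *For a non-empty closed convex set $G$, the following are equivalent:*

(a) *$G$ is a polyhedron.*

(b) *$X_{\rm aff}$ has an exact SDP dual for all data and all non-empty bounded spectrahedra $U$.*

(c) *$X_{\rm adj}$ has an exact SDP dual for all data and all non-empty bounded spectrahedra $U$.*

(d) *$\mathcal F(U_*,G)$ is a shadow.*

The following lemma provides the required limit.

**Lemma 3.4** *There are bivariate polynomials $A$ and $B$, of degrees $6$ and $1$, such that $A-2TB+T^2$ is SOS for each fixed $T\in\mathbb R$, but $A-B^2$ is not SOS.*

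**Proof** Choose $\eta>0$ so small that $M+\eta\tau_1^6$ is not SOS. For $e\in\mathbb R$ put

$$\lambda_e(\tau_1):=\tfrac12(3+e^2)-e\tau_1,\qquad Q(\tau_1,e):=1+\eta\tau_1^6-\tau_1^2\lambda_e(\tau_1)^2 .$$

Direct expansion gives

$$M+\eta\tau_1^6=\tau_1^2\big(\tau_2^2-\lambda_e(\tau_1)\big)^2+\tau_1^2\tau_2^2(\tau_1-e)^2+Q(\tau_1,e).\tag{7}$$

Define $e(t):=t$ for $|t|\le\sqrt3$, and $e(t):=t-\operatorname{sgn}(t)\sqrt{t^2-3}$ otherwise. This function is continuous and bounded. In the first range, $t^2\lambda_{e(t)}(t)^2=t^2(3-t^2)^2/4\le1$. In the second, $\lambda_{e(t)}(t)=0$. Hence $Q(t,e(t))>0$ for all $t$.

The closed set $\{(\tau_1,t):Q(\tau_1,e(t))\le0\}$ therefore misses the diagonal. Also, $\tau_1$ and $Q$ are bounded on it. So $|\tau_1-t|$ is bounded away from zero there, and for large $C$,

$$Q(\tau_1,e(t))+C^2(\tau_1-t)^2\ge0\quad\text{for all }\tau_1,t .$$

For fixed $t$ this is a non-negative univariate polynomial, hence SOS. By (7), the polynomials $B:=C\tau_1$ and $A:=M+\eta\tau_1^6+B^2$ have the stated properties. □

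*Proof of Theorem* 3.3 [(a) $\Rightarrow$ (b), (c)] For a polyhedron $K$, the set $\mathcal F(U,K)$ is a finite intersection of affine preimages of $U^\sharp$, and so it is a shadow. Taking $K=G$ gives (b). Taking $K=G+\operatorname{range}\Theta$ gives (c), because $X_{\rm adj}$ is an affine preimage of $\mathcal F(U,K)$.

[(b) $\Rightarrow$ (d) and (c) $\Rightarrow$ (d)] Use (1) and Proposition 2.1.

[(d) $\Rightarrow$ (a)] **(Reducing to a curved planar set)** Restricting to constant maps shows that $G$ is a shadow, hence semialgebraic. Work in its affine hull. A dense open part of its boundary is a finite union of connected Nash hypersurfaces. If all of them are flat, then finitely many supporting hyperplanes cover the boundary, and $G$ is a polyhedron.

Otherwise, some planar section $K$ of $G$ coincides, near an arc of its boundary, with $\{(b,a):a\ge\psi(b)\}$. Here $\psi$ is Nash and $\psi''>0$ on an open interval $I$. The set $F:=\mathcal F(U_*,K)$ is an affine preimage of $\mathcal F(U_*,G)$, so it is a shadow. Its elements are pairs $(b,a)$ of polynomials of degree at most $6$. Tangent lines support $K$, and therefore

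$$\sigma(b,a;\omega,t):=a(\omega)-\psi(t)-\psi'(t)\big(b(\omega)-t\big)\ge0$$

for $(b,a)\in F$ and $(\omega,t)\in\,]-1,1[^2\times I$. Choose $(\omega_0,t_0)\in\Omega'$ by Theorem 2.1, and put $\kappa:=\psi''(t_0)/2$.

**(Magnifying)** With $A$ and $B$ from Lemma 3.4, let $A_\varepsilon(\omega):=A((\omega-\omega_0)/\varepsilon)$, and define $B_\varepsilon$ likewise. Every $u\in U_*$ is non-negative on the SOS polynomials $A_\varepsilon-2TB_\varepsilon+T^2$. Hence $u(B_\varepsilon)^2\le u(A_\varepsilon)$. Moreover, $u(B_\varepsilon)=O(\varepsilon^{-1})$ and $u(A_\varepsilon)=O(\varepsilon^{-6})$ uniformly on $U_*$. Put

$$b_\varepsilon:=t_0+\varepsilon^5B_\varepsilon,\qquad a_\varepsilon:=\psi(t_0)+\psi'(t_0)\varepsilon^5B_\varepsilon+\kappa\varepsilon^{10}(A_\varepsilon+\varepsilon).$$

The points $(u(b_\varepsilon),u(a_\varepsilon))$ tend uniformly to $(t_0,\psi(t_0))$. Taylor's formula gives

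$$u(a_\varepsilon)-\psi(u(b_\varepsilon))\ge\kappa\varepsilon^{11}-O(\varepsilon^{12}).$$

So $(b_\varepsilon,a_\varepsilon)\in F$ for small $\varepsilon>0$. With $\gamma(\varepsilon,\theta):=(\omega_0+(\theta_1,\theta_2),\,t_0+\varepsilon^4\theta_3)$, we obtain

$$\varepsilon^{-10}\sigma\big(b_\varepsilon,a_\varepsilon;\gamma(\varepsilon,\varepsilon\tau)\big)\to\kappa\big(A(\tau_1,\tau_2)-2\tau_3B(\tau_1,\tau_2)+\tau_3^2\big).$$

By Theorem 2.1, this limit is SOS in all three variables. Substituting $\tau_3=B$ makes $A-B^2$ SOS, contrary to Lemma 3.4. □

## 4 Adjustable Lot-Sizing with Quadratic Costs

The programs in Theorems 3.1 and 3.2 are built to fit the given uncertainty set. For particular sets, exactness already fails with linear inventory constraints and one quadratic cost. We give two stylized models.

In the first, a store faces demand $D$. In advance it chooses a stock $x_0$, three supply positions $x_i$ with uncertain yields $u_i$, six financial positions $x_i'$ with uncertain prices $u_i$, and a cost bound $x_0'$. These variables are unrestricted in sign. After observing $u$, it places an emergency order $y(u)\ge0$ at cost $y(u)^2$. The constraints are

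$$D-x_0-\sum_{i=1}^3u_ix_i\le y(u),\qquad y(u)^2+\sum_{i=1}^6u_ix_i'\le x_0',\qquad\forall u\in U.\tag{RL}$$

Let $U:=\operatorname{conv}\{(t,t^2,\dots,t^6):|t|\le1\}$. This is a spectrahedron, by the classical solution of the truncated moment problem on an interval.

**Corollary 4.1 (One store)** *For* (RL), *the set $X_{\rm aff}$ has an exact SDP dual, but $X_{\rm adj}$ has none.*

**Proof** The first claim follows from Theorem 3.2. After an affine change of variables, $X_{\rm adj}$ is the closed set of polynomial pairs $(r,B)$ with $\deg r\le3$, $\deg B\le6$ and $r_+^2\le B$ on $[-1,1]$.

Suppose that it is a shadow. Apply Theorem 2.1 to $\sigma=\mu^2-2\mu r(t)+B(t)$ with $\Omega=\,]-1,1[$, obtaining $d$ and $t_0\in\Omega'$. Take $(r,B)$ from Lemma 3.1. The pairs

$$\big(\varepsilon^3r((t-t_0)/\varepsilon),\ \varepsilon^6B((t-t_0)/\varepsilon)\big)$$

are feasible. With $l=3$, $c_\varepsilon=\varepsilon^{-6}$ and $\gamma(\varepsilon,\theta)=t_0+\theta$, the limit in (2) is $\mu^2-2\mu r(\tau)+B(\tau)$. This contradicts Lemma 3.1. □

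**Example 4.1 (Five stores and a ball)** Let $U$ be the unit ball of $\mathbb R^5$. Let the net shortages at five stores be $Zu$, where $Z\in\mathbb R^{5\times5}$ is chosen in the first stage. Require

$$y(u)\ge Zu,\qquad y(u)\ge0,\qquad\|y(u)\|^2\le1,\qquad\forall u\in U.$$

Under affine rules, the S-lemma gives an exact SDP [3]. Under arbitrary rules,

$$X_{\rm adj}=\{Z:\|Z^\top\mu\|\le\|\mu\|\ \ \forall\mu\ge0\}.$$

For symmetric $S$, we have $I-S\in X_{\rm adj}$ if and only if $2S-S^2$ is copositive. Every such $S$ is copositive, and every strictly copositive matrix has a positive multiple of this kind. These matrices therefore generate, up to closure, the $5\times5$ copositive cone. That cone is not a shadow [12], whereas closed conic hulls of shadows are shadows. So $X_{\rm adj}$ has no exact SDP dual.

## 5 Conclusion and Future Work

We have characterized when exact SDP duality holds throughout a class of two-stage robust convex programs with fixed recourse. Over all bounded spectrahedra, the constraints must be polyhedral. For SOS-convex constraints and affine rules, the extreme points of the uncertainty set must have dimension at most one. For convex quadratic constraints and arbitrary rules, the uncertainty set must be a polytope.

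These theorems concern whole classes, and individual programs outside the stated ranges may still have exact duals. The counterexamples use uncertain first-stage coefficients, so they do not settle the case of right-hand side uncertainty alone. Nor have we classified the uncertainty sets for which convex quadratic constraints under affine rules always have exact duals. That class contains ellipsoids and all sets with $\dim\operatorname{ext}U\le1$, and by Theorem 3.3 it excludes $U_*$. It would also be useful to know how large an SDP must be to approximate the programs above to a given accuracy.
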